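\documentclass[conference,a4paper,onecolumn]{IEEEtran}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{booktabs}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Improved Capacity Bounds and Sharp Asymptotics for the Poisson-Repeat Channel at Moderate and Large Repetition Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Poisson-repeat channel (PRC), which replaces every input bit by an independent Poisson number of copies with mean $\lambda$. We prove that, as $\lambda\to\infty$, its capacity in bits is
\[
1-\left(\frac{\pi}{2\ln^2 2}+O(\lambda^{-1/2})\right)e^{-\sqrt{(\lambda\ln 2)/2}} .
\]
The proof uses a single-letter upper bound on run lengths, which we show to be within $O(\lambda e^{-\lambda})$ of the capacity, and within $10^{-3}$ bit for all $\lambda\ge10$. For $\lambda\ge1$, we also derive an upper bound that is certified by short finite sums. At $\lambda=3,4,5$ it gives $0.459$, $0.508$ and $0.549$ bit, while the earlier bounds known to us are no smaller than about $0.54$, $0.67$ and $0.73$ bit. For $\lambda\le2$, we claim no improvement over the bounds inherited from the deletion channel.
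\end{abstract}

\section{Introduction}
In the Poisson-repeat channel (PRC), every transmitted bit reaches the receiver a Poisson number of times, possibly zero. Mitzenmacher and Drinea \cite{MD06} defined it in order to bound the capacity of the binary deletion channel (BDC) from below. It has since become a standard model for deletions and duplications occurring together, and efficient codes for it are constructed in \cite{CS22,PLW22,Rub22}. Its capacity is not known for any value of the mean repetition number $\lambda>0$.

Capacity lower bounds based on inputs with independent run lengths are given in \cite{MD06,DM07}. The first upper bounds are due to Cheraghchi \cite{Che19}. Kazemi and Duman \cite{KD23} reduce them by up to $15\%$ by revealing the output length of each block of $L$ input bits and computing the capacity of the block channel numerically. More recently, Aghajan and Duman \cite{AD26} have shown how to transfer BDC upper bounds to the PRC. Combined with the computer-assisted BDC bounds in \cite{Soy26,Pap26}, this gives the best results we know for small $\lambda$. Much less is known when $\lambda$ is large. Cheraghchi and Ribeiro \cite[App.~A]{CR19} prove that the capacity tends to one bit, but we are not aware of any work that determines the speed of convergence.

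In this paper, we place the side information at the ends of the input runs, as Diggavi, Mitzenmacher and Pfister \cite{DMP07} did for the BDC. Our contribution is the analysis of the resulting auxiliary channel for Poisson repetitions. We first obtain an explicit upper bound for $\lambda\ge1$. It improves on the earlier bounds at each value we tabulate from $\lambda=2.5$ on, by about a quarter at $\lambda=5$. We then show that the side information adds only $O(\lambda e^{-\lambda})$ to the capacity for large $\lambda$. Our main result, Theorem~\ref{thm:main}, determines the gap between the capacity and one bit as $\lambda\to\infty$, including its leading constant. We also prove that the block bounds of \cite{KD23} detect only a vanishing fraction of this gap if $L\le\sqrt\lambda/5$.

Section~\ref{sec:model} fixes the notation and recalls the earlier bounds. Section~\ref{sec:genie} introduces the auxiliary channel and the explicit upper bound. A second upper bound, designed for large $\lambda$, is derived in Section~\ref{sec:pairs}, and lower bounds follow in Section~\ref{sec:lower}. Section~\ref{sec:asym} shows that they match asymptotically. Section~\ref{sec:num} contains the numerical comparison, and Section~\ref{sec:conc} concludes.

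\section{Poisson-Repeat Channel}\label{sec:model}
On input $X^N\in\{0,1\}^N$, the PRC replaces each bit by an independent $\mathrm{Poi}(\lambda)$ number of copies and outputs their concatenation $Y$. Let $\mathcal I_N$ be the maximum of $I(X^N;Y)$ over input distributions. By Dobrushin's theorem \cite{Dob67} (see also \cite[Thm.~2.7]{PLW22}), the capacity is
\begin{equation}\label{eq:dob}
C_\lambda=\lim_{N\to\infty}\mathcal I_N/N .
\end{equation}
Information is measured in nats unless bits are specified. We write $h$ for the binary entropy function, and $D(P\|Q)=\sum_jP(j)\ln(P(j)/Q(j))$ even when the positive sequence $Q$ is not normalized.

A \emph{run} is a maximal block of equal bits. An input run of length $\ell$ produces $j$ output bits with probability
\begin{equation}
W_\ell(j)=e^{-\lambda\ell}\frac{(\lambda\ell)^j}{j!},\qquad \ell\ge1,\ j\ge0 .
\end{equation}

The upper bounds in \cite{KD23} are computable upper estimates of $C_V=\mathcal I_L/L$, the capacity when the output length of every block of $L$ input bits is revealed. The comparison in \cite{AD26} states that, for every integer $k\ge1$,
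\begin{equation}\label{eq:AD}
C_\lambda\le k\,C_{\rm BDC}(e^{-\lambda/k}),
\end{equation}
where $C_{\rm BDC}(d)$ is the BDC capacity at deletion probability $d$. We use these results only for comparison.

\section{Genie-Aided Upper Bounds from Run Boundaries}\label{sec:genie}
\subsection{The Auxiliary Channel}
Let $U$ be a positive integer-valued random variable with distribution $p$, and let $Z$ have distribution $W_\ell$ given $U=\ell$. Define
\begin{equation}\label{eq:CR}
C_R=\sup_{p:\ \E U<\infty}\frac{I(U;Z)}{\E U}.
\end{equation}
The following lemma is the PRC version of the bound in \cite{DMP07}.

\begin{lemma}\label{lem:genie}
For every $\lambda>0$, we have $C_\lambda\le C_R$.
\end{lemma}
\begin{IEEEproof}
Suppose that $X^N$ has $K$ runs, of lengths $U_1,\dots,U_K$, and that run $i$ produces $Z_i$ output bits. Since $Y$ is a function of $(X_1,K,Z^K)$,
\[
I(X^N;Y)\le\ln(2N)+I(U^K;Z^K\mid X_1,K).
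\]
Condition on a value of $(X_1,K)$. The channel from $U^K$ to $Z^K$ is then memoryless, so its mutual information is at most $\sum_iI(U_i;Z_i)\le C_R\sum_i\E U_i=NC_R$. The lemma follows from \eqref{eq:dob}.
\end{IEEEproof}

\subsection{An Explicit Upper Bound on the PRC Capacity}
If $Q$ is a positive sequence with $\sum_jQ(j)\le1$, then $I(U;Z)\le\sum_\ell p_\ell D(W_\ell\|Q)$. This gives the standard dual bound on capacity per unit cost \cite{AG93},
\begin{equation}\label{eq:dual}
C_R\le\sup_{\ell\ge1}D(W_\ell\|Q)/\ell .
\end{equation}
We construct $Q$ from the weights
\begin{equation}
b_j=\frac{1}{\sqrt{2e}}\binom{2j}{j}4^{-j}\quad(j\ge0),\qquad
w_0=e^{-\lambda/(\lambda+1)},\qquad w_j=b_j\quad(j\ge1).
\end{equation}
Negative binomial weights of this kind are used for the discrete-time Poisson channel in \cite{Mar07}. The next lemma is a variant of the digamma argument in \cite{Che19}.

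\begin{lemma}\label{lem:base}
For all $\lambda>0$ and $\ell\ge1$, we have $D(W_\ell\|w)\le0$.
\end{lemma}
\begin{IEEEproof}
Let $\psi$ be the digamma function, and put $t_j=\ln(j!\,b_j)-j\psi(j)+j$ for $j\ge1$. Then $t_{j+1}-t_j=\ln(j+\frac12)-\psi(j+1)$. This is negative, because $\psi(j+1)-\ln(j+\frac12)$ tends to zero and is decreasing by the inequality $\frac1{j+1}<\ln\frac{j+3/2}{j+1/2}$. Stirling's formula gives $t_j\to0$. Hence $t_j\ge0$ for all $j\ge1$.

Let $x=\lambda\ell$ and $Z\sim\mathrm{Poi}(x)$. We have
\[
\E\psi(Z+1)=\ln x+e^{-x}\int_0^\infty\frac{e^{-t}}{x+t}\,dt\ \ge\ \ln x+\frac{e^{-x}}{x+1}.
\]
The equality holds because both sides have derivative $(1-e^{-x})/x$ and tend to $\psi(1)$ as $x\to0$. The inequality is Jensen's. Since $\E[Z\psi(Z);Z\ge1]=x\,\E\psi(Z+1)$ and $x\ge\lambda$, we obtain
\[
\E\ln(Z!\,w_Z)\ge x\ln x-x+e^{-x}\left(\frac{x}{x+1}-\frac{\lambda}{\lambda+1}\right)\ge x\ln x-x .
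\]
Finally, $D(W_\ell\|w)=x\ln x-x-\E\ln(Z!\,w_Z)$.
\end{IEEEproof}

The weights $w$ put more mass on small outputs than is needed, since no run has a Poisson mean below $\lambda$. We therefore replace their initial segment by a multiple of $W_1$. A similar splice is used for the peak-limited Gaussian channel in \cite{McK04}. For an integer $M\ge1$ and $\beta>0$, define
\begin{equation}
\rho_j=\ln\frac{w_j}{W_1(j)}-\beta j,\qquad
F=\sum_{j=0}^MW_1(j),\qquad
\bar\rho=\frac1F\sum_{j=0}^MW_1(j)\rho_j,
\end{equation}
and
\begin{equation}
\sigma=Fe^{\bar\rho}+\frac{1}{\sqrt{2e(1-e^{-\beta})}}-\sum_{j=0}^Mb_je^{-\beta j}.
\end{equation}

\begin{theorem}\label{thm:explicit}
Let $\lambda\ge1$. If $\rho_M\le\bar\rho$ and $\sigma\le1$, then $C_\lambda\le C_R\le\lambda\beta$.
\end{theorem}
\begin{IEEEproof}
Let $\xi_j=\bar\rho-\rho_j$ for $j\le M$ and $\xi_j=0$ for $j>M$, so that $\sum_jW_1(j)\xi_j=0$. Put $Q(j)=w_je^{-\beta j+\xi_j}$. Then $Q(j)=e^{\bar\rho}W_1(j)$ for $j\le M$. The identity $\sum_j\binom{2j}{j}(q/4)^j=(1-q)^{-1/2}$ shows that $\sum_jQ(j)=\sigma\le1$.

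Since $w_1<e^{-1}<w_0$ and $\lambda\ge1$, we have $\rho_1<\rho_0$. For $j\ge1$, the difference
\begin{equation}\label{eq:incr}
\rho_{j+1}-\rho_j=\ln\frac{j+1/2}{\lambda}-\beta
\end{equation}
is increasing in $j$. Thus $\rho_j$ first decreases and then increases, and $\{j\le M:\rho_j\le\bar\rho\}$ is an interval of integers. By assumption it contains $M$. If $j_0$ is its left endpoint, then $\xi_j<0$ for $j<j_0$ and $\xi_j\ge0$ for $j\ge j_0$. The ratio $W_\ell(j)/W_1(j)=e^{-\lambda(\ell-1)}\ell^j$ is nondecreasing in $j$, so
\[
\sum_jW_\ell(j)\xi_j\ge\frac{W_\ell(j_0)}{W_1(j_0)}\sum_jW_1(j)\xi_j=0 .
\]
Together with Lemma~\ref{lem:base}, this gives
\[
D(W_\ell\|Q)=D(W_\ell\|w)+\beta\lambda\ell-\sum_jW_\ell(j)\xi_j\le\beta\lambda\ell
\]
for every $\ell\ge1$. Now apply \eqref{eq:dual} and Lemma~\ref{lem:genie}.
\end{IEEEproof}

Admissible parameters exist for every $\lambda\ge1$. The first condition is automatic if $M\le\lambda+\frac12$, by \eqref{eq:incr}, and $\sigma\to0$ as $\beta\to\infty$.

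\section{Bounds Based on Pairs of Run Lengths}\label{sec:pairs}
Theorem~\ref{thm:explicit} does not use the fact that run lengths are integers, which is essential for large $\lambda$. To exploit it, we split the equivocation $H(U|Z)$ into contributions from pairs of run lengths. For $x,y\ge0$, let
\begin{equation}
f(x,y)=(x+y)\ln(x+y)-x\ln x-y\ln y .
\end{equation}
This function is homogeneous of degree one, is nondecreasing and concave in each argument, and vanishes when $xy=0$. Define
\begin{equation}
A_{\ell,k}(p)=\sum_{j\ge0}f\big(p_\ell W_\ell(j),\,p_kW_k(j)\big).
\end{equation}

\begin{lemma}\label{lem:pairs}
For every distribution $p$ with finite mean,
\begin{equation}
\sum_{\ell\ge1}A_{\ell,\ell+1}(p)\le H(U|Z)\le\sum_{\ell<k}A_{\ell,k}(p).
\end{equation}
\end{lemma}
\begin{IEEEproof}
Fix $j$, and write $x_\ell=p_\ell W_\ell(j)$ and $s_k=x_1+\dots+x_k$. By telescoping, the contribution of the output $j$ to $H(U|Z)$ is
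\[
s_\infty\ln s_\infty-\sum_\ell x_\ell\ln x_\ell=\sum_{k\ge1}f(s_k,x_{k+1}).
\]
The function $f(\cdot,y)$ is nondecreasing. It is also subadditive, being concave and zero at the origin. Hence
\[
f(x_k,x_{k+1})\le f(s_k,x_{k+1})\le\sum_{\ell\le k}f(x_\ell,x_{k+1}).
\]
Summing over $k$ and $j$ completes the proof.
\end{IEEEproof}

Let $u_\ell=2^{-\ell}$ be the run-length distribution of fair coin tosses, and put
\begin{equation}\label{eq:G}
A_\ell=A_{\ell,\ell+1}(u),\qquad
G=\sum_{\ell\ge1}A_\ell,\qquad
\tilde G=\sum_{\ell\ge1}\frac{u_\ell}{3}\left(1-e^{-3A_\ell/u_\ell}\right).
\end{equation}
These quantities refer only to $u$, yet they control every input distribution.

\begin{theorem}\label{thm:pair}
For every $\lambda>0$,
\begin{equation}
C_\lambda\le C_R\le\ln\frac{2+\tilde G}{1+\tilde G}.
\end{equation}
\end{theorem}
\begin{IEEEproof}
Denote the right-hand side by $c$, and let $v_\ell=e^{-c\ell}$. Then $v_\ell\ge u_\ell$ and $\sum_\ell v_\ell=1+\tilde G$. Given $p$ with finite mean, put $r_\ell=p_\ell/v_\ell$ and $y_\ell=\min(r_\ell,r_{\ell+1})$. With $\eta(r)=r\ln r-r+1\ge0$, we have
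\[
H(U)-c\,\E U=-\sum_\ell v_\ell r_\ell\ln r_\ell=\tilde G-\sum_\ell v_\ell\,\eta(r_\ell).
\]
Since $(u_{\ell-1}+u_\ell)/3=u_\ell\le v_\ell$ for $\ell\ge2$, and $u_1/3\le v_1$,
\[
\sum_\ell v_\ell\,\eta(r_\ell)\ge\sum_\ell\frac{u_\ell}{3}\big(\eta(r_\ell)+\eta(r_{\ell+1})\big)\ge\sum_\ell\frac{u_\ell}{3}\,\eta(y_\ell).
\]
Next, $p_\ell\ge y_\ell u_\ell$ and $p_{\ell+1}\ge y_\ell u_{\ell+1}$. Lemma~\ref{lem:pairs}, with the monotonicity and homogeneity of $f$, therefore gives $H(U|Z)\ge\sum_\ell y_\ell A_\ell$. Combining these facts,
\[
I(U;Z)-c\,\E U\le\tilde G-\sum_\ell\frac{u_\ell}{3}\left(\eta(y_\ell)+\frac{3A_\ell}{u_\ell}\,y_\ell\right)\le0,
\]
where the last step uses $\min_{y\ge0}(\eta(y)+\alpha y)=1-e^{-\alpha}$. Thus $C_R\le c$, and Lemma~\ref{lem:genie} applies.
\end{IEEEproof}

\section{Lower Bounds on the PRC Capacity}\label{sec:lower}
As in \cite{FD10} and \cite[Sec.~V]{KD23}, we obtain a lower bound by paying for the side information. For block boundaries, the payment in \cite{KD23} is the entropy of a Poisson variable in every block. Run boundaries cost far less, because the receiver already sees them except next to a run that has vanished.

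\begin{theorem}\label{thm:lower}
For every $\lambda>0$,
\begin{equation}\label{eq:sandwich}
C_R-\delta_\lambda\le C_\lambda\le C_R,\qquad
\delta_\lambda=e^{-\lambda}\big(\lambda+2+\ln(1+\lambda)\big).
\end{equation}
In particular,
\begin{equation}\label{eq:LB}
C_\lambda\ge\ln2-\frac12\sum_{\ell<k}A_{\ell,k}(u)-\delta_\lambda .
\end{equation}
\end{theorem}
\begin{IEEEproof}
The upper bound is Lemma~\ref{lem:genie}. Fix $p$ with finite mean $\mu\ge1$. Let the input $X$ start with a zero and consist of $n$ runs whose lengths $U_1,\dots,U_n$ are independent with distribution $p$. Let $Z_1,\dots,Z_n$ be the corresponding output counts, and set $Z_0=0$. Define
\[
S_i=\begin{cases}Z_{i-1},&Z_i=0,\\ *,&Z_i>0,\end{cases}\qquad 1\le i\le n .
\]

The pair $(Y,S^n)$ determines $Z^n$. To see this, suppose that $Z_1,\dots,Z_{i-1}$ are known, and remove their bits from the front of $Y$. If $i=n$, then $Z_i$ is the remaining length. Let $i<n$. If $S_i\ne*$, then $Z_i=0$, and if $S_{i+1}\ne*$, then $Z_i=S_{i+1}$. Otherwise runs $i$ and $i+1$ both survive, and $Z_i$ is the length of the first run of the remaining word. It follows that
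\begin{equation}\label{eq:pay}
I(X;Y)\ge I(X;Y,S^n)-H(S^n)\ge nI(U;Z)-\sum_{i=1}^nH(S_i).
\end{equation}

Let $\epsilon=P(Z_i=0)\le e^{-\lambda}$. Then $h(\epsilon)\le\epsilon(1-\ln\epsilon)\le e^{-\lambda}(1+\lambda)$. A nonnegative integer-valued variable with mean $x$ has entropy at most $1+\ln(1+x)$, by comparison with the geometric distribution. Since $Z_{i-1}$ is independent of $Z_i$, and $\ln(1+\lambda\mu)\le\mu\ln(1+\lambda)$, we get
\begin{equation}\label{eq:HS}
H(S_i)\le h(\epsilon)+\epsilon\big(1+\ln(1+\lambda\mu)\big)\le\mu\,\delta_\lambda .
\end{equation}

The length $T$ of $X$ is random, with mean $n\mu$. By \eqref{eq:dob}, for each $\gamma>0$ there is a constant $c_\gamma$ such that $\mathcal I_t\le t(C_\lambda+\gamma)+c_\gamma$ for all $t$. Hence
\[
I(X;Y)\le H(T)+I(X;Y|T)\le1+\ln(1+n\mu)+n\mu(C_\lambda+\gamma)+c_\gamma .
\]
Combine this with \eqref{eq:pay} and \eqref{eq:HS}, divide by $n\mu$, and let $n\to\infty$ and then $\gamma\to0$. The result is $C_\lambda\ge I(U;Z)/\mu-\delta_\lambda$, which proves \eqref{eq:sandwich}. For \eqref{eq:LB}, take $p=u$, for which $\mu=2$ and $H(U)=2\ln2$, and use Lemma~\ref{lem:pairs}.
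\end{IEEEproof}

The width $\delta_\lambda$ is decreasing in $\lambda$. It is below $10^{-3}$ bit for $\lambda\ge10$ and below $10^{-7}$ bit for $\lambda\ge20$.

\section{The Capacity for Large Repetition Rates}\label{sec:asym}
Under fair coin tosses, a run has length $\ell$ with probability $2^{-\ell}$. On the exponential scale, its length is confused with a neighboring one with probability $e^{-\lambda/(8\ell)}$. The loss in rate should therefore come from rare runs whose length is of order $\sqrt\lambda$. We now make this precise. Related low-noise analyses are the expansion of the BDC capacity around the uniform input in \cite{KM13}, and the nearest-neighbor asymptotics for the equivocation of fixed Gaussian constellations in \cite{ABAK14}.

\subsection{An Integral Formula for the Pair Terms}
\begin{lemma}\label{lem:int}
Let $\kappa(t)=2/\big((1+4t^2)\cosh\pi t\big)$. For $x,y>0$,
\begin{equation}\label{eq:int}
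f(x,y)=\sqrt{xy}\int_{-\infty}^\infty\kappa(t)\,(y/x)^{it}\,dt .
\end{equation}
Moreover, for $\ell<k$ and $m=(\ell+k)/2$,
\begin{equation}\label{eq:bhat}
A_{\ell,k}(u)\le(2\ln2)\,2^{-m}e^{-\lambda(k-\ell)^2/(8m)} .
\end{equation}
\end{lemma}
\begin{IEEEproof}
For $0<\operatorname{Re}z<1$, we have $\int_0^\infty r^{-z-1}\ln(1+r)\,dr=\pi/(z\sin\pi z)$. Mellin inversion on the line $z=\frac12+it$ gives
\[
\ln(1+r)=\frac12\int_{-\infty}^\infty\frac{r^{1/2+it}}{(\frac12+it)\cosh\pi t}\,dt .
\]
Apply this to both terms of $f(x,y)=x\ln(1+y/x)+y\ln(1+x/y)$, and replace $t$ by $-t$ in the second. Their sum is \eqref{eq:int}.

Taking $x=y=1$ shows that $\int\kappa=2\ln2$, so $f(x,y)\le(2\ln2)\sqrt{xy}$. Now \eqref{eq:bhat} follows from $\sum_j\sqrt{W_\ell(j)W_k(j)}=e^{-\lambda(\sqrt k-\sqrt\ell)^2/2}$ and $(\sqrt k+\sqrt\ell)^2\le4m$.
\end{IEEEproof}

\subsection{Matching the Upper and Lower Bounds}
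\begin{theorem}\label{thm:main}
Let $\tau=\sqrt{(\lambda\ln2)/2}$, and let $G$ be the series in \eqref{eq:G}. As $\lambda\to\infty$,
\begin{align}
C_\lambda&=\ln2-\frac G2+O\big(\tau e^{-\sqrt2\,\tau}\big),\label{eq:mainA}\\
G&=\frac{\pi}{\ln2}\,e^{-\tau}\big(1+O(1/\tau)\big).\label{eq:mainB}
\end{align}
Consequently, the capacity in bits satisfies
\begin{equation}\label{eq:main}
\frac{C_\lambda}{\ln2}=1-\left(\frac{\pi}{2\ln^22}+O(\lambda^{-1/2})\right)e^{-\sqrt{(\lambda\ln2)/2}} .
\end{equation}
\end{theorem}
\begin{IEEEproof}
Write $a=\ln2$ and $m_0=\tau/(2a)$, so that $\lambda=8am_0^2$.

\emph{Step 1: proof of \eqref{eq:mainA}.}
For fixed $\nu>0$ and $q\in\{0,1\}$,
\begin{equation}\label{eq:sum}
\sum_{m\in\{\frac12,1,\frac32,\dots\}}m^q\,2^{-m}e^{-\nu\lambda/(8m)}=O\big(\tau^{q+1}e^{-\sqrt\nu\,\tau}\big).
\end{equation}
Indeed, for the $O(\tau)$ terms with $am\le\sqrt\nu\,\tau$ we use $am+\nu\lambda/(8m)\ge\sqrt\nu\,\tau$, and we bound each remaining term by $m^q2^{-m}$.

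By \eqref{eq:bhat} and \eqref{eq:sum} with $\nu=1$, we have $G=O(\tau e^{-\tau})$. Using $x-x^2/2\le1-e^{-x}\le x$ for $x\ge0$, and then \eqref{eq:bhat} and \eqref{eq:sum} with $\nu=2$,
\[
0\le G-\tilde G\le\frac32\sum_\ell\frac{A_\ell^2}{u_\ell}=O\big(\tau e^{-\sqrt2\,\tau}\big).
\]
Theorem~\ref{thm:pair} gives $C_\lambda\le\ln2-\tilde G/2+O(\tilde G^2)$, which yields the upper half of \eqref{eq:mainA}.

For the lower half we use \eqref{eq:LB}. The pairs with $k=\ell+1$ sum to $G$. Each midpoint $m$ belongs to at most $m$ pairs, so the pairs with $k\ge\ell+2$ sum to $O(\tau^2e^{-2\tau})$, by \eqref{eq:bhat} and \eqref{eq:sum} with $\nu=4$. Both this quantity and $\delta_\lambda$ are within the error term of \eqref{eq:mainA}.

\emph{Step 2: the individual terms of $G$.}
Put $m=\ell+\frac12$. If $m<m_0/4$, then $e^{-\lambda/(8m)}\le e^{-2\tau}$. Also, $2^{-4m_0}=e^{-2\tau}$. By \eqref{eq:bhat}, the terms with $m\notin[m_0/4,4m_0]$ therefore contribute $O(e^{-2\tau})$ to $G$.

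The estimates in the rest of this step are uniform over $m\in[m_0/4,4m_0]$, where $m\asymp\tau$ and $\lambda\asymp\tau^2$. Let
\[
g=\sqrt{\ell(\ell+1)}=m-\frac1{8m}+O(m^{-3}),\qquad
\theta=\ln\frac{\ell+1}{\ell}=\frac1m+O(m^{-3}),
\]
and
\[
s=\lambda g\theta^2=\frac\lambda m\big(1+O(\tau^{-2})\big)\asymp\tau .
\]
For $x=u_\ell W_\ell(j)$ and $y=u_{\ell+1}W_{\ell+1}(j)$, we have $\sqrt{xy}=2^{-m}e^{-\lambda m}(\lambda g)^j/j!$ and $y/x=e^{j\theta-\lambda-a}$. Sum \eqref{eq:int} over $j$ under the integral sign, which is allowed by absolute convergence, and take real parts. This gives
\begin{equation}\label{eq:J}
A_\ell=2^{-m}e^{-\lambda(m-g)}J,\qquad
J=\int_{-\infty}^\infty\kappa(t)\,e^{-\lambda g(1-\cos t\theta)}\cos\omega(t)\,dt,
\end{equation}
where $\omega(t)=\lambda g\sin t\theta-(\lambda+a)t$.

For $|t|\le\pi/\theta$, we have $\lambda g(1-\cos t\theta)\ge st^2/5$. The range $1<|t|\le\pi/\theta$ thus contributes $O(e^{-s/5})$ to $J$. The range $|t|>\pi/\theta$ contributes $O(e^{-\pi^2/\theta})$, by the decay of $\kappa$. Both contributions are exponentially small in $\tau$.

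For $|t|\le1$, we have $\kappa(t)=2+O(t^2)$, and
\begin{gather*}
|\omega(t)|\le\big(\lambda|g\theta-1|+a\big)|t|+\tfrac16s\theta|t|^3=O(|t|),\\
0\le\tfrac12st^2-\lambda g(1-\cos t\theta)\le\tfrac1{24}s\theta^2t^4=O(t^2).
\end{gather*}
On this range, the integrand in \eqref{eq:J} is therefore $2e^{-st^2/2}+O(t^2e^{-st^2/5})$. Integration gives $J=\sqrt{8\pi/s}+O(s^{-3/2})$. Since $\lambda(m-g)=\lambda/(8m)+O(1/\tau)$, we conclude that
\begin{equation}\label{eq:Al}
A_\ell=\sqrt{\frac{8\pi}{\lambda}}\,\Phi(m)\big(1+O(1/\tau)\big),\qquad
\Phi(x)=\sqrt x\,e^{-ax-\lambda/(8x)} .
\end{equation}

\emph{Step 3: proof of \eqref{eq:mainB}.}
For fixed real $\nu$, the integral representation and the large-argument expansion of the Bessel function $K_\nu$ give
\begin{equation}\label{eq:bessel}
B_\nu:=\int_0^\infty x^{\nu-1}e^{-ax-\lambda/(8x)}dx=2m_0^\nu K_\nu(\tau)
=m_0^\nu\sqrt{\frac{2\pi}{\tau}}\,e^{-\tau}\big(1+O(1/\tau)\big).
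\end{equation}
In particular, $\int_0^\infty\Phi=B_{3/2}$. By the midpoint rule, $\sum_{\ell\ge0}\Phi(\ell+\frac12)$ differs from this integral by at most $\frac18\int_0^\infty|\Phi''|$.

Let $\chi=\ln\Phi$. Then $\Phi''=((\chi')^2+\chi'')\Phi$ and $-\chi''(x)=1/(2x^2)+\lambda/(4x^3)>0$. As $\Phi'$ vanishes at zero and at infinity, we have $\int\Phi''=0$, that is, $\int(\chi')^2\Phi=\int(-\chi'')\Phi$. Therefore
\[
\int_0^\infty|\Phi''|\le2\int_0^\infty(-\chi'')\Phi=B_{-1/2}+\frac\lambda2B_{-3/2}=O(B_{3/2}/\tau).
\]
As in Step 2, the values $\Phi(m)$ with $m\notin[m_0/4,4m_0]$ sum to $O(\sqrt\tau\,e^{-2\tau})$, which is negligible. Summing \eqref{eq:Al} and using \eqref{eq:bessel}, we find
\[
G=\sqrt{\frac{8\pi}{\lambda}}\;m_0^{3/2}\sqrt{\frac{2\pi}{\tau}}\;e^{-\tau}\big(1+O(1/\tau)\big).
\]
With $\lambda=8am_0^2$ and $\tau=2am_0$, the factor in front of $e^{-\tau}$ equals $\pi/a$. This proves \eqref{eq:mainB}, and \eqref{eq:main} follows by substitution into \eqref{eq:mainA}.
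\end{IEEEproof}

\subsection{Comparison with Block Side Information}
Every upper bound in \cite{KD23} is at least $C_V$. The next result shows that $C_V$ cannot reproduce \eqref{eq:main} unless the block channel has more than $2^{\sqrt\lambda/5}$ inputs.

\begin{proposition}
Let $L\ge1$ and $y=\lambda/(8L+4)$. Then $\ln2-C_V\le2(y+L+1)e^{-y}$. Hence, as $\lambda\to\infty$, the ratio $(\ln2-C_V)/(\ln2-C_\lambda)$ tends to zero uniformly over $L\le\sqrt\lambda/5$.
\end{proposition}
\begin{IEEEproof}
Let $X^L$ be uniform. Decode by dividing each output run length by $\lambda$ and rounding to the nearest integer. This succeeds if $|Z_i-\lambda U_i|<\lambda/2$ for every input run. A $\mathrm{Poi}(x)$ variable deviates from $x$ by at least $t$ with probability at most $2e^{-t^2/(2(x+t))}$, so the error probability satisfies $P_e\le2Le^{-y}$. Fano's inequality and the bound $h(P_e)\le yP_e+\ln(1+e^{-y})$ give
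\[
L(\ln2-C_V)\le H(X^L|Y)\le P_e(y+L\ln2)+e^{-y},
\]
which implies the first claim. If $L\le\sqrt\lambda/5$, then $(0.625-o(1))\sqrt\lambda\le y\le\lambda$, whereas $\tau<0.589\sqrt\lambda$. The second claim now follows from Theorem~\ref{thm:main}.
\end{IEEEproof}

\section{Numerical Results}\label{sec:num}
Table~\ref{tab} lists parameters that satisfy Theorem~\ref{thm:explicit}, together with the resulting bounds. Each column can be checked from sums of $M+1$ terms. Each new bound also holds for all smaller $\lambda$, because independently thinning the output of a PRC gives a PRC with a smaller parameter.

\begin{table}[ht]
\centering
\caption{Parameters for Theorem~\ref{thm:explicit} and comparison of upper bounds in bits}
\label{tab}
\begin{tabular}{lccccccc}
\toprule
$\lambda$ & 2 & 2.5 & 3 & 4 & 5 & 10 & 20\\
\midrule
$M$ & 3 & 4 & 5 & 6 & 7 & 13 & 24\\
$\beta$ & 0.138 & 0.119 & 0.106 & 0.088 & 0.076 & 0.0475 & 0.0295\\
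$\bar\rho-\rho_M$ & 0.40 & 0.26 & 0.11 & 0.19 & 0.24 & 0.15 & 0.15\\
$\sigma$ & 0.998 & 0.999 & 0.997 & 0.995 & 0.994 & 0.999 & 0.997\\
\midrule
Theorem~\ref{thm:explicit} (rounded up) & 0.399 & 0.430 & 0.459 & 0.508 & 0.549 & 0.686 & 0.852\\
\midrule
(a) Bound of \cite{Che19} & 0.57 & 0.64 & 0.70 & 0.80 & 0.87 & $>1$ & $>1$\\
(b) Best case for \cite{KD23} & 0.48 & 0.54 & 0.59 & 0.67 & 0.73 & -- & --\\
(c) Best case for \eqref{eq:AD} with \cite[Table~3]{Pap26} & 0.362 & 0.452 & 0.543 & 0.724 & 0.905 & $>1$ & $>1$\\
\bottomrule
\end{tabular}
\end{table}

Row (a) is our evaluation of the digamma bound in \cite[Thm.~17]{Che19}. In nats it equals $\lambda\beta'$, where $\beta'$ solves
\[
1+\sum_{j\ge1}\frac{e^{j\psi(j)-j-\beta' j}}{j!}=\exp\left(\frac{\lambda\beta'}{1-e^{-\lambda}}\right).
\]

We have not recomputed the bounds of \cite{KD23}, which are published as a plot. Their largest reported gain over \cite{Che19} is $15\%$. Row (b) grants them this gain at every listed $\lambda\le5$ and is rounded down.

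Row (c) is $0.181\lambda$. Suppose that a bound $C_{\rm BDC}(d_0)\le c_0$ is extended to $d\ge d_0$ by the monotonicity of $C_{\rm BDC}(d)/(1-d)$ and inserted into \eqref{eq:AD}. The result is never below $\lambda c_0/\ln(1/d_0)$. Among the entries of \cite[Table~3]{Pap26} with $0<d_0<1$, the smallest coefficient is about $0.1819$ bit, at $d_0=0.6$. The bound stated in \cite{AD26}, which uses \cite{Soy26}, is at least $0.203\lambda$ bits.

Theorem~\ref{thm:explicit} is below all three rows in every column from $\lambda=2.5$ on. At $\lambda=2$ it improves on \cite{Che19} and \cite{KD23}, but \eqref{eq:AD} with $k=4$ and \cite{Pap26} gives the better value $0.366$ bit.

\section{Conclusion}\label{sec:conc}
Revealing the boundaries of the input runs reduces the PRC to a memoryless channel on run lengths, whose capacity per input bit exceeds the PRC capacity by at most $\delta_\lambda$. From this channel we obtained explicit upper bounds that improve on the earlier ones at the tabulated values $\lambda\ge2.5$, and we found the exact asymptotic gap to one bit as $\lambda\to\infty$. For small $\lambda$, runs vanish often and their boundaries carry substantial information. We do not improve the deletion-based bounds in that regime.

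\begin{thebibliography}{99}
\bibitem{MD06} M. Mitzenmacher and E. Drinea, ``A simple lower bound for the capacity of the deletion channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~10, pp.~4657--4660, 2006.
\bibitem{CS22} R. Con and A. Shpilka, ``Improved constructions of coding schemes for the binary deletion channel and the Poisson repeat channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, no.~5, pp.~2920--2940, 2022.
\bibitem{PLW22} F. Pernice, R. Li, and M. Wootters, ``Efficient near-optimal codes for general repeat channels,'' arXiv:2201.12746.
\bibitem{Rub22} I. Rubinstein, ``Explicit and efficient construction of (nearly) optimal rate codes for binary deletion channel and the Poisson repeat channel,'' arXiv:2111.00261.
\bibitem{DM07} E. Drinea and M. Mitzenmacher, ``Improved lower bounds for the capacity of i.i.d. deletion and duplication channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~53, no.~8, pp.~2693--2714, 2007.
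\bibitem{Che19} M. Cheraghchi, ``Capacity upper bounds for deletion-type channels,'' \emph{J. ACM}, vol.~66, no.~2, 2019; arXiv:1711.01630.
\bibitem{KD23} M. Kazemi and T. M. Duman, ``Capacity bounds for the Poisson-repeat channel,'' in \emph{Proc. IEEE ISIT}, 2023, pp.~1196--1201; arXiv:2410.02342.
\bibitem{AD26} A. Aghajan and T. M. Duman, ``Lower bounds on deletion channel capacity in the high-deletion regime via channel composition,'' arXiv:2611.36585, 2026.
\bibitem{Soy26} \"O. Soysal, ``A new upper bound on the binary deletion channel capacity,'' arXiv:2609.13351, 2026.
\bibitem{Pap26} D. Papailiopoulos, ``Binary deletion channel capacity to within one hundredth of a bit,'' arXiv:2609.19412, 2026.
\bibitem{CR19} M. Cheraghchi and J. Ribeiro, ``Sharp analytical capacity upper bounds for sticky and related channels,'' arXiv:1806.06218.
\bibitem{DMP07} S. Diggavi, M. Mitzenmacher, and H. D. Pfister, ``Capacity upper bounds for the deletion channel,'' in \emph{Proc. IEEE ISIT}, 2007.
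\bibitem{Dob67} R. L. Dobrushin, ``Shannon's theorems for channels with synchronization errors,'' \emph{Probl. Inf. Transm.}, vol.~3, no.~4, 1967.
\bibitem{AG93} K. A. S. Abdel-Ghaffar, ``Capacity per unit cost of a discrete memoryless channel,'' \emph{Electron. Lett.}, vol.~29, 1993.
\bibitem{Mar07} A. Martinez, ``Spectral efficiency of optical direct detection,'' \emph{J. Opt. Soc. Amer. B}, vol.~24, no.~4, 2007.
\bibitem{McK04} A. L. McKellips, ``Simple tight bounds on capacity for the peak-limited discrete-time channel,'' in \emph{Proc. IEEE ISIT}, 2004.
\bibitem{FD10} D. Fertonani and T. M. Duman, ``Novel bounds on the capacity of the binary deletion channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~6, pp.~2753--2765, 2010.
\bibitem{KM13} Y. Kanoria and A. Montanari, ``Optimal coding for the binary deletion channel with small deletion probability,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~10, 2013.
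\bibitem{ABAK14} A. Alvarado, F. Br\"annstr\"om, E. Agrell, and T. Koch, ``High-SNR asymptotics of mutual information for discrete constellations with applications to BICM,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~2, 2014.
\end{thebibliography}

\end{document}
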